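# Phantom Poles in Subspace Identification of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite sample guarantees for the poles computed by the subspace identification method (SIM) require the error in a Hankel matrix to be smaller than its $n$-th singular value. We determine what the method returns when this requirement fails, given $N$ independent output trajectories of length $2T$. For a stable system with $m$ outputs and a horizon much longer than the model order, all but $\mathcal O(m\log N)$ estimated poles gather at one real number. We compute this *phantom pole* from the output spectral density and the ratio $Tm/N$. For a fixed system we find the limit of every estimated pole as $Tm/N\to c\in[0,1)$, including the exact thresholds at which modes are lost. For a minimal system with a simple pole at $1$, SIM is consistent when $N\gg T^3$, whereas for $T\ll N\ll T^3$ all estimated poles approach $1$ in an explicit pattern. For $T\ll N\ll T^2$ this pattern does not depend on the system, and every estimated pole is unstable.

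## 1. Introduction

State-space models of linear time-invariant systems are often fitted by SIM [2]. The method regresses future outputs on past outputs and reads the dynamics from the leading left singular vectors of the regression matrix. Its classical theory fixes the system and lets the amount of data grow [3].

Finite sample results are more recent [4–6]. Sun, Hu and Wang [1] consider $N$ trajectories of length $2T$ from a system with $n$ states, $m$ outputs and no input. They bound the Hausdorff distance between true and estimated poles under the perturbation condition
$$\|\widehat{\mathcal H}_T-\mathcal H_T\|\le \sigma_n(\mathcal H_T)/4. \tag{1}$$
They also show that, for real poles, $\sigma_n(\mathcal H_T)$ is super-polynomially small in $n/m$; see also [7]. Thus (1) fails at practical sample sizes once $n/m$ is large. The analysis also ceases to apply when the order is overestimated or the horizon is too long. In each case the algorithm still returns a full set of poles. This paper asks where they are.

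Spurious poles are familiar in modal analysis, where the emphasis has been on recognizing and discarding them [8, 9]. For autoregressions of growing order, the fitted roots spread uniformly around the unit circle [10]. Random matrix theory has been applied to past–future covariances with many outputs and a fixed horizon [11]. The closest result we know is that of Wang et al. [12], who compute the limit of the ESPRIT matrix for finitely many sources above the detection threshold in white noise.

Our setting differs from [12] in three ways: **i)** we locate the poles below the threshold, and their number may grow; **ii)** the noise is colored on both sides by the system, and this coloring determines the answer; **iii)** we allow a unit root.

Several ingredients are known. The edge equations for separable random matrices appear in [13], and outliers are analyzed in [14, 15]. We also use the norm bounds of [16, 17] and resolvent chain identities of the kind in [18]. The appearance of Brownian eigenfunctions in integrated data is known in econometrics [19, 20].

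The contributions are the following.

- For stable systems, all but $\mathcal O(m\log N)$ estimated poles collapse to an explicit real point. This gives a lower bound, exponential in $n/m$, on the number of trajectories SIM needs.
- For a fixed stable system, we give the limit of every estimated pole when $Tm/N$ converges to a number in $[0,1)$.
- For a unit root, we identify the consistency threshold $N\asymp T^3$ and the poles returned below it.

Section 2 describes the model and the algorithm. Sections 3 and 4 treat stable and marginally stable systems, and Section 5 gives examples. All proofs are in the appendix.

**Notations:** $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms, and $\sigma_j$ is the $j$-th largest singular value. We put $q=Tm$ and $\operatorname{tr}=q^{-1}\operatorname{Tr}$. For matrices, $o_P$ and $O_P$ refer to the spectral norm. "With high probability" means with probability tending to one. Spectra converge as multisets. The Hausdorff distance between the spectra of two matrices is $d_{\rm H}$.

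## 2. Problem Setup

Consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k, \tag{2}$$
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and the noises $w_k\sim\mathcal N(0,\mathcal Q)$ and $v_k\sim\mathcal N(0,\mathcal R)$ are all independent.

**Assumption 1.** The pair $(A,C)$ is observable and $\mathcal Q,\mathcal R\succ0$.

Let $P$ be the stabilizing solution of the filtering Riccati equation. Put $\mathcal S=CPC^\top+\mathcal R$, $K=APC^\top\mathcal S^{-1}$ and $A_C=A-KC$. The matrix $A_C$ is stable.

**Assumption 2.** As in [1], the data are $N>q$ independent trajectories $y_0,\dots,y_{2T-1}$ of
$$\hat x_{k+1}=A\hat x_k+Ke_k,\qquad y_k=C\hat x_k+e_k, \tag{3}$$
with independent $\hat x_0\sim\mathcal N(0,P)$ and $e_k\sim\mathcal N(0,\mathcal S)$.

The poles need not be real or distinct.

### 2.1. Subspace identification method

Let the columns of $Y_f,Y_p\in\mathbb R^{q\times N}$ be the futures $(y_T,\dots,y_{2T-1})$ and the pasts $(y_{T-1},\dots,y_0)$. Listing the past backwards does not affect the poles. We run the algorithm of [1] with model order $d\ge n$; that paper takes $d=n$.

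**Step 1:** Compute $\widehat{\mathcal H}_T=Y_fY_p^\dagger$.

**Step 2:** Collect its $d$ leading left singular vectors in $U$ and the corresponding singular values in $S_1$. Set $\widehat\Gamma=US_1^{1/2}$.

**Step 3:** Return $\widehat A=\widehat\Gamma_-^\dagger\widehat\Gamma_+$. The subscripts $-$ and $+$ delete the last and the first $m$ rows, respectively.

Let $Z$ be the block shift $(u_0,\dots,u_{T-1})\mapsto(u_1,\dots,u_{T-1},0)$, and let $\Pi$ project onto the last block. If $\|\Pi U\|<1$, then $\widehat A$ is similar to
$$U_-^\dagger U_+=(I-U^\top\Pi U)^{-1}U^\top ZU. \tag{4}$$

Let $\Gamma$ have block rows $C,CA,\dots,CA^{T-1}$, and put $\mathcal K=[K,A_CK,\dots,A_C^{T-1}K]$ and $\mathcal H_T=\Gamma\mathcal K$. Let $L$ be the $q\times q$ lower triangular block Toeplitz matrix with symbol $(I+zC(I-zA)^{-1}K)\mathcal S^{1/2}$. Put
$$F=LL^\top,\qquad B=(Y_pY_p^\top/N)^{-1}.$$
The covariance $\Sigma$ of a column of $Y_p$ is $F+\Gamma P\Gamma^\top$ with the order of the blocks reversed.

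**Remark 1.** Iterating (3) gives $Y_f=\Gamma\mathcal KY_p+\Gamma A_C^T\widehat X+L\Xi$. Here $\widehat X$ contains the initial states, and $\Xi$ is standard Gaussian and independent of $(\widehat X,Y_p)$. Hence
$$\widehat{\mathcal H}_T=\Gamma\mathcal K^\circ+N^{-1/2}LGB^{1/2},\qquad \mathcal K^\circ=\mathcal K+A_C^T\widehat XY_p^\dagger, \tag{5}$$
where $G=\Xi Y_p^\top(Y_pY_p^\top)^{-1/2}$ is a standard Gaussian $q\times q$ matrix independent of $(\widehat X,Y_p)$.

## 3. Phantom Pole Analysis of Stable Systems

The output spectral density is
$$\Phi(\theta)=\mathcal R+C(e^{i\theta}I-A)^{-1}\mathcal Q(e^{-i\theta}I-A^\top)^{-1}C^\top.$$
Let $\Phi_{\min}$ and $\Phi_{\max}$ be its extreme eigenvalues over all $\theta$. Write $\langle f\rangle=\frac1{2\pi m}\int_{-\pi}^{\pi}\operatorname{Tr}f(\theta)\,d\theta$. For $w>0$, define $\alpha(w)>\Phi_{\max}$ and $\beta(w)>1/\Phi_{\min}$ by
$$\langle\Phi(\alpha I-\Phi)^{-1}\rangle=w=\langle(\beta\Phi-I)^{-1}\rangle. \tag{6}$$
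For $c\in[0,1)$ and $c(1+w)<1$, put
$$\tilde\beta(w)=\frac{\beta(w)}{1-c-cw},\qquad h(w)=w\,\alpha(w)\,\tilde\beta(w). \tag{7}$$

**Lemma 1.** Let $\Phi$ be Lipschitz and positive definite. Then $\alpha$ and $\beta$ are well defined and analytic, with negative derivatives. The function $h$ has a unique minimizer $w_*$. Moreover, $h'<0$ on $(0,w_*)$ and $\tilde\beta'<0$ on $(0,w_*]$. The numbers $w_*,\alpha(w_*),\beta(w_*)$ depend continuously on $(\Phi,c)$ under uniform convergence.

**Definition 1 (Phantom pole).** For $a,a'>\Phi_{\max}$, let
$$\mu(a,a')=\frac{\langle\cos\theta\;\Phi(aI-\Phi)^{-1}(a'I-\Phi)^{-1}\rangle}{\langle\Phi(aI-\Phi)^{-1}(a'I-\Phi)^{-1}\rangle}.$$
The phantom pole is $\mu_*(\Phi,c)=\mu(\alpha(w_*),\alpha(w_*))\in(-1,1)$.

For $\rho\in(0,1)$, let $\mathcal M(m,\kappa,\rho)$ consist of the systems of any order with $m$ outputs such that
$$\|A^k\|\le\kappa\rho^k\ \ (k\ge0),\qquad\|C\|\le\kappa,\qquad\kappa^{-1}I\preceq\mathcal Q,\mathcal R\preceq\kappa I.$$

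**Theorem 1.** For all $m,\kappa,\rho$ and $\epsilon,\delta\in(0,1)$ there is $\eta>0$ with the following property. Under Assumptions 1 and 2, take any system in $\mathcal M(m,\kappa,\rho)$, and let $n\le d\le\eta T$ and $N\ge2Tm$. With probability at least $1-\delta$, all but at most
$$(1+\epsilon)\,\frac{m\log N}{\log(1/\rho)}$$
of the $d$ eigenvalues of $\widehat A$ lie within $\epsilon$ of $\mu_*(\Phi,Tm/N)$.

If this count is less than $n$, at least one estimated pole lies near the phantom pole. This proves the next statement.

**Corollary 1.** In Theorem 1, let $d=n$, and suppose that $\mu_*(\Phi,Tm/N)$ is at distance at least $2\epsilon$ from every true pole. Then $d_{\rm H}(\widehat A,A)\ge\epsilon$ with probability at least $1-\delta$ whenever
$$2Tm\le N<\rho^{-n/((1+\epsilon)m)}.$$

**Remark 2.** The super-polynomial sample size in [1] is the size at which an upper bound becomes informative. Corollary 1 is a lower bound on the actual error of SIM, for fixed $m$ and $T\ge n/\eta$.

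For a fixed system we can also locate the remaining poles. On $\ell^2(\mathbb N;\mathbb R^m)$, define three operators:

- $\mathbf H=(CA^iA_C^jK)_{i,j\ge0}$;
- $\mathbf F$, whose finite sections are the matrices $F$;
- $\boldsymbol\Sigma$, the covariance of the stationary past $(y_{-1},y_{-2},\dots)$.

Put $s_*=h(w_*)^{1/2}$. For $s\ge s_*$, let $\alpha_s,\beta_s,\tilde\beta_s$ be the values of $\alpha,\beta,\tilde\beta$ at the solution $w\in(0,w_*]$ of $h(w)=s^2$. For $c>0$, define
$$\mathbf H_s=\frac{1}{s\sqrt c}\Big(I-\frac{\mathbf F}{\alpha_s}\Big)^{-1/2}\mathbf H\Big(I-\frac{\boldsymbol\Sigma^{-1}}{\beta_s}\Big)^{-1/2},$$
$$\boldsymbol\Theta(s)=\begin{bmatrix}s(I-\mathbf F/\alpha_s)&-\mathbf H/\sqrt c\\-\mathbf H^\top/\sqrt c&s(I-\boldsymbol\Sigma^{-1}/\beta_s)\end{bmatrix}.$$
The number of modes that survive will be
$$r=\#\{j:\sigma_j(\mathbf H_{s_*})>1\}. \tag{8}$$

Since $\alpha_s$ and $\beta_s$ increase with $s$, each nonzero $\sigma_j(\mathbf H_s)$ decreases strictly to zero, and $\boldsymbol\Theta'(s)\succ0$ for $s>s_*$. For $j\le r$, let $s_j>s_*$ solve $\sigma_j(\mathbf H_{s_j})=1$. Choose $\chi_j=(a_j,b_j)\in\ker\boldsymbol\Theta(s_j)$ so that $\chi_i^\top\boldsymbol\Theta'(s_j)\chi_j=2\delta_{ij}$ whenever $s_i=s_j$. Define the $r\times r$ matrix
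$$\mathsf A_{ij}=a_i^\top Za_j+(\delta_{ij}-a_i^\top a_j)\,\mu(\alpha_{s_i},\alpha_{s_j}). \tag{9}$$
Different choices of the $\chi_j$ give orthogonally similar matrices.

**Theorem 2.** Under Assumptions 1 and 2, fix a stable system and $d\ge n$. Let $T\to\infty$ and $Tm/N\to c\in[0,1)$. The spectrum of $\widehat A$ converges in probability, with the following limits.

1. If $c=0$ and $(A,K)$ is controllable, the limit consists of the $n$ true poles and $d-n$ copies of $\mu_*(\Phi,0)$.
2. If $c>0$, it consists of the $r$ eigenvalues of $\mathsf A$ and $d-r$ copies of $\mu_*(\Phi,c)$.

**Remark 3.** The phantom pole does not depend on $d$. Persistence of a pole as the model order increases is therefore no evidence that it is genuine.

As $c\uparrow1$ we have $w_*\to0$, so $\alpha(w_*),\beta(w_*),s_*\to\infty$. Hence $r=0$ for $c$ close to one, and $\mu_*$ tends to the lag-one autocorrelation $\langle\cos\theta\,\Phi\rangle/\langle\Phi\rangle$.

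## 4. Phantom Pole Analysis of Marginally Stable Systems

Now let $1$ be a simple eigenvalue of $A$, with all other eigenvalues inside the unit disk. Then $CA^k=gl^\top+\mathcal O(\rho^k)$ for some $\rho<1$, where $\|g\|=1$ and $l^\top A=l^\top\neq0$. Stability of $A_C$ forces $l^\top K\ne0$. Define
$$\mathcal G=\sum_{k\ge0}A_C^kKK^\top(A_C^k)^\top,\qquad\gamma=m\langle\Phi^{-1}\rangle\,l^\top K\mathcal SK^\top l,$$
$$\xi=\frac{\mathcal Gl}{l^\top\mathcal Gl},\qquad\Delta=\sum_{k\ge0}(CA^k\xi)^\top CA^k(A-I)\xi.$$

For $\tau\in[0,\infty)$, let $\omega_j$ be the root of $\cos\omega=\tau\omega\sin\omega$ in $((j-1)\pi,(j-\frac12)\pi]$. For $\tau=\infty$, put $\omega_j=(j-1)\pi$. Let $\varphi_j$ be a multiple of $\cos(\omega_j(1-t))$ with unit norm in $L^2[0,1]$. Define the $d\times d$ matrix
$$\mathsf D_{ij}=\int_0^1\varphi_i\varphi_j'\,dt+\Delta\,\varphi_i(0)\varphi_j(0). \tag{10}$$

**Theorem 3.** Under Assumptions 1 and 2, fix such a system and $d\ge n$. Let $T\to\infty$ and $N/T\to\infty$.

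1. Suppose that $N/T^3\to0$ and $(l^\top\mathcal Gl)N/(\gamma T^2)\to\tau\in[0,\infty]$. Then the spectrum of $T(\widehat A-I)$ converges in probability to that of $\mathsf D$.
2. If $N/T^2\to0$, one may take
$$\mathsf D_{ij}=\begin{cases}\dfrac{2j-1}{i+j-1},&i-j\text{ even},\\[2mm]\dfrac{2j-1}{i-j},&i-j\text{ odd}.\end{cases} \tag{11}$$
All eigenvalues of this matrix have positive real part. Consequently, with high probability, all $d$ estimated poles lie outside the unit circle.
3. If $N/T^3\to\infty$, $d=n$ and $(A,K)$ is controllable, then the spectrum of $\widehat A$ converges in probability to that of $A$.

**Remark 4.** For a fixed stable minimal system, $N\gg T$ suffices for consistency. If the system has stable poles and a unit root, the threshold rises to $T^3$, and below it all the stable poles are lost. For comparison, the Hankel error bound of [1] has order $\sqrt{T^5/N}$ in both cases.

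## 5. Examples

**A phantom at the origin.** Take $A=\operatorname{diag}(\Lambda,-\Lambda)$, where $\Lambda$ is diagonal with distinct entries in $[\frac14,\frac12]$. Let $C=[C_0,C_0]$ have nonzero columns and norm at most one, and let $\mathcal Q=I$ and $\mathcal R=I$. This system satisfies the assumptions of [1]. Since $\Phi(\theta+\pi)=\Phi(\theta)$, we have $\mu_*=0$. For $T\ge n/\eta$, Corollary 1 gives $d_{\rm H}(\widehat A,A)\ge\frac18$ with probability at least $1-\delta$ whenever $2Tm\le N<2^{8n/(9m)}$.

**A weak scalar mode.** Take $A=\lambda$ with $0<|\lambda|<1$, $C=\mathcal R=1$ and $\mathcal Q=\varepsilon(1-\lambda^2)$. In the limit $\varepsilon=0$ we have $\alpha=\beta=1+1/w$, so $w_*=\frac{1-c}{1+c}$ and $\alpha(w_*)=s_*=\frac2{1-c}$. As $\varepsilon\to0$,
$$\mu_*\sim\frac{3-c}{1+c}\,\lambda\varepsilon,\qquad\sigma_1(\mathbf H_{s_*})\sim\frac{|\lambda|\varepsilon}{1-\lambda^2}\cdot\frac{1-c}{\sqrt c\,(1+c)}.$$
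The pole is replaced by the phantom when $N/T$ falls below a threshold asymptotic to $(1-\lambda^2)^2/(\lambda\varepsilon)^2$.

**A growing oscillation.** For $d=2$, the matrix (11) is $\left[\begin{smallmatrix}1&-3\\1&1\end{smallmatrix}\right]$. Thus, for every system with poles $1$ and $\lambda\in(-1,1)$, and for $T\ll N\ll T^2$, SIM returns the poles
$$1+\frac{1\pm i\sqrt3}{T}+o_P(1/T).$$

## 6. Conclusions

When the perturbation condition fails and the horizon is long, the poles returned by SIM have deterministic limits. For stable systems the unresolved poles merge at one real point. With a unit root they form an explicit pattern around $1$.

These results concern the unweighted algorithm of [1], with one regression column per trajectory and fixed $m$. The constant $\eta$ in Theorem 1 comes from compactness and is not explicit. We have not treated sliding-window variants or the critical window $N\asymp T^3$.

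## Appendix

### A.1. Some Lemmas

We use the standard perturbation theorems of Weyl, Davis–Kahan and Wedin [24]. For deterministic $D,D'$ and symmetric $B$, direct computation gives
$$\mathbb E\|DGD'\|_{\rm F}^2=\|D\|_{\rm F}^2\|D'\|_{\rm F}^2,\qquad
\mathbb E\|D(GBG^\top-(\operatorname{Tr}B)I)D^\top\|_{\rm F}^2\le2\|D\|_{\rm F}^4\|B\|_{\rm F}^2. \tag{12}$$

For matrices whose norms are bounded by a constant with high probability, write $Y\approx Y'$ if $a^\top(Y-Y')b\to0$ in probability for all deterministic sequences of unit vectors $a,b$. Averaging diagonal entries then gives $\operatorname{tr}D(Y-Y')\to0$ in probability for bounded deterministic $D$.

Define
$$X=q^{-1/2}LGB^{1/2},\qquad\mathbb X=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix},\qquad
\mathcal E(Y)=\operatorname{diag}\big(F\operatorname{tr}(BY^{11\prime}),\;B\operatorname{tr}(FY^{11})\big),$$
where $Y^{11}$ and $Y^{11\prime}=Y^{22}$ are the upper and lower diagonal $q\times q$ blocks of $Y$.

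**Lemma 2 ([16, Corollary 2.2 and Lemma 2.4], [17]).** Let $L,B$ be deterministic with bounded norms, and let $q\to\infty$. For deterministic Hermitian $E$ and block diagonal $W\succ0$,
$$\lambda_{\max}(E+\mathbb X)\le\lambda_{\max}\big(E+W^{-1}+\mathcal E(W)\big)+o_P(1).$$

This is the cited norm bound after adding a large multiple of $I$ to $E$. Here $\mathbb E[\mathbb XW\mathbb X]=\mathcal E(W)$, and the parameters of [16] satisfy $\sigma=\mathcal O(1)$ and $v,\sigma_*=\mathcal O(q^{-1/2})$.

**Lemma 3 ([21–23]).** Let $\widehat\Sigma$ be the sample covariance of $N$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^q$, with $q\to\infty$ and $q/N\to c\in[0,1)$. Suppose that $\|\Sigma\|$ is bounded, its spectral distribution tends to $\nu$, and $\lambda_{\min}(\Sigma)\to\min\operatorname{supp}\nu>\zeta_0>0$. Suppose that
$$\psi(\zeta)=\zeta\Big(1-c\int\frac{t}{t-\zeta}\,d\nu(t)\Big)$$
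has positive derivative on $(0,\zeta_0]$. Then $\lambda_{\min}(\widehat\Sigma)\ge\psi(\zeta_0)$ with high probability, and for $0<\zeta<\zeta_0$,
$$\psi(\zeta)\big(\widehat\Sigma-\psi(\zeta)I\big)^{-1}\approx\zeta(\Sigma-\zeta I)^{-1}.$$

For $c>0$, this combines the support criterion [21], the exclusion of eigenvalues outside the support [22], and the deterministic equivalent [23]. Eigenvalues near zero are excluded by the usual Wishart bound, and Vitali's theorem extends the equivalent to real arguments. For $c=0$, the lemma follows from $\widehat\Sigma-\Sigma=o_P(1)$.

Call a sequence of problems *stable* if the systems lie in one class $\mathcal M(m,\kappa,\rho)$, $n\le N$, $T\to\infty$, $q/N\to c\in[0,1)$, and the spectral densities converge uniformly to some $\Phi$. The scalar quantities of Section 3 then refer to the limit $(\Phi,c)$.

**Lemma 4.** Along a stable sequence, the following hold.

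1. $\|\mathcal K\|=\mathcal O(1)$ and $\mathcal K^\circ=\mathcal K+o_P(1)$.
2. The spectrum of $F$ lies in $[\Phi_{\min}-o(1),\Phi_{\max}+o(1)]$. For $f$ continuous near this interval and $j=0,1$,
$$\operatorname{tr}Z^jf(F)\to\langle\cos(j\theta)f(\Phi)\rangle.$$
3. For some $\epsilon_0>0$, $\|B\|\le\tilde\beta(w_*)-\epsilon_0$ with high probability. For $0<w\le w_*$,
$$(I-B/\tilde\beta)^{-1}\approx(I-\Sigma^{-1}/\beta)^{-1},\qquad\operatorname{tr}B(\tilde\beta I-B)^{-1}=w+o_P(1).$$

*Proof.* The matrices $L$ and $L^{-1}$ are finite sections of the causal Toeplitz operators of a spectral factor of the density and of its stable inverse. This gives the spectral bounds.

Truncating the symbol of $L$ at lag $k$ changes $L$ by $\mathcal O(\rho^k)$. For the truncated symbol and polynomial $f$, all but $\mathcal O(1)$ rows of $Z^jf(F)$ agree with those of the corresponding Toeplitz matrix. Since $\operatorname{Tr}f(\Phi(\theta))$ is even, polynomial approximation proves part 2.

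The matrix $\Gamma P\Gamma^\top\succeq0$ has bounded trace. Hence $\Sigma$ has the same limiting spectral distribution as $F$, and $\lambda_{\min}(\Sigma)\to\Phi_{\min}$. By (6), $\psi(1/\beta(w))=1/\tilde\beta(w)$. Lemma 1 allows us to apply Lemma 3 with $\zeta_0=1/\beta(w_1)$, for $w_1$ slightly larger than $w_*$. This gives part 3.

Finally, $\mathcal Q\preceq P\preceq\sum_kA^k\mathcal Q(A^k)^\top$ and $P=A_CPA_C^\top+\mathcal Q+K\mathcal RK^\top$. So $K$ is bounded and $A_C^k$ decays geometrically, uniformly over the class. Also $\|\widehat XY_p^\dagger\|\le N^{-1/2}\|\widehat X\|\|B\|^{1/2}=O_P(1)$. This proves part 1. ∎

### A.2. The proof of Lemma 1

Both integrals in (6) decrease strictly to zero. They diverge at the left ends of their ranges because $\Phi$ is Lipschitz. This gives the claims about $\alpha$ and $\beta$.

We have $\log w=\log\sum_{k\ge1}\langle\Phi^k\rangle e^{-k\log\alpha}$, which is convex and decreasing in $\log\alpha$. Therefore $\log\alpha$ is convex in $\log w$. The same holds for $\log\beta$, and hence for $\log h$.

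The function $h$ is analytic and tends to infinity at both ends of its domain; at zero, use $w\alpha\ge\langle\Phi\rangle$. It therefore has a unique minimizer, and $h'<0$ to its left. Next, $w\alpha=\langle\Phi(I-\Phi/\alpha)^{-1}\rangle$ has positive derivative in $w$, so $\tilde\beta'<0$ on $(0,w_*]$.

Under uniform convergence of $\Phi$, monotonicity gives locally uniform convergence of $\alpha$ and $\beta$. Convexity then gives convergence of the minimizers. ∎

### A.3. The singular vectors of the noise

Fix a stable sequence and condition on $(\widehat X,Y_p)$. Convergence in probability can be checked along subsequences. We may thus treat $B$ and $\mathcal K^\circ$ as deterministic matrices satisfying the norm and trace conclusions of Lemma 4.

For $s\ge s_*$, let $W(s)=\operatorname{diag}(W^F(s),W^B(s))$, where
$$W^F(s)=s^{-1}(I-F/\alpha_s)^{-1},\qquad W^B(s)=s^{-1}(I-B/\tilde\beta_s)^{-1}.$$
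These matrices are positive definite and bounded, uniformly as $s\downarrow s_*$. Lemma 4 and $s^2=w\alpha_s\tilde\beta_s$ give
$$\operatorname{tr}FW^F(s)\to s/\tilde\beta_s,\qquad\operatorname{tr}BW^B(s)\to s/\alpha_s, \tag{13}$$
and therefore
$$W(s)^{-1}+\mathcal E(W(s))=sI+o(1). \tag{14}$$
Lemma 2 with $E=0$ and $W=W(s_*)$ yields $\|X\|\le s_*+o_P(1)$. For $s>s_*$, put $R(s)=(sI-\mathbb X)^{-1}$.

**Lemma 5.** For $s>s_*$, $R(s)\approx W(s)$. Moreover, let $t_1,\dots,t_k>s_*$ with $k\ge2$, let the $D_i$ be bounded and deterministic, and put $R_{ij}=R(t_i)D_iR(t_{i+1})\cdots D_{j-1}R(t_j)$. Then
$$R_{1k}\approx W(t_1)\Big(D_1R_{2k}+\sum_{j=2}^k\mathcal E(R_{1j})R_{jk}\Big). \tag{15}$$

*Proof.* Write $\mathbb X=\sum_\nu g_\nu E_\nu$, where the $g_\nu$ are the entries of $G$. For all vectors $a,b$ and matrices $Y$,
$$\sum_\nu(a^\top E_\nu b)^2=\mathcal O(q^{-1})\|a\|^2\|b\|^2,\qquad\sum_\nu\|E_\nu b\|^2=\mathcal O(1)\|b\|^2,$$
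$$\sum_\nu E_\nu YE_\nu=\mathcal E(Y)+\mathcal O(\|Y\|/q).$$

Let $Y$ be a product of finitely many copies of $\mathbb X$ and bounded deterministic matrices. Put $f_\nu=a^\top E_\nu Yb$ for unit vectors $a,b$. Gaussian integration by parts and the bounded moments of $\|\mathbb X\|$ give
$$\mathbb E\Big(\sum_\nu(g_\nu f_\nu-\partial_\nu f_\nu)\Big)^2\le\mathbb E\sum_\nu f_\nu^2+\mathbb E\sum_{\nu,\nu'}(\partial_{\nu'}f_\nu)^2=\mathcal O(1/q).$$
Thus $\mathbb XY\approx\sum\mathcal E(Y')Y''$, summed over the factorizations $Y=Y'\mathbb XY''$. The Neumann series of the resolvents converge geometrically with high probability. Summing them gives, for $k\ge1$,
$$\mathbb XR_{1k}\approx\sum_{j=1}^k\mathcal E(R_{1j})R_{jk}. \tag{16}$$

For $k=1$, (14) and (16) imply $R-W\approx W\mathcal E(R-W)R$. Applying $\mathcal E$ gives
$$\|\mathcal E(R-W)\|\le\mathcal O(s^{-2})\|\mathcal E(R-W)\|+o_P(1)$$
for large $s$. For such $s$, the two traces in $\mathcal E(R(s))$ therefore have the limits (13). These limits are analytic on $(s_*,\infty)$, so Vitali's theorem extends the convergence to all $s>s_*$. Hence $R\approx W$.

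For $k\ge2$, substitute $\mathbb XR_{1k}=t_1R_{1k}-D_1R_{2k}$ into (16) and use (14). ∎

The next lemma is the source of the collapse.

**Lemma 6.**

1. If $1\le j=o(q)$, then $\sigma_j(X)\to s_*$ in probability.
2. Let $\mathcal V\subset\mathbb R^q$ be a random subspace on which $\|X^\top u\|\ge(s_*-o_P(1))\|u\|$ uniformly. Then the compressions of $Z-\mu_*I$ and $\Pi$ to $\mathcal V$ are $o_P(1)$.

*Proof.* For part 1, only the lower bound remains. Suppose that $\sigma_j(X)\le s_*-\epsilon$ with probability bounded below along a subsequence. On this event, for fixed $s_*<s<s'$,
$$|\operatorname{tr}F(R(s)-R(s'))^{11}|\le\|F\|(s'-s)\big(2\epsilon^{-2}+o_P(1)\big).$$
By Lemma 5 and (13), $s/\tilde\beta_s$ is then Lipschitz on $(s_*,\infty)$. This is impossible, because $\tilde\beta'(w_*)\ne0$ while $h'(w_*)=0$.

For part 2, let $D$ be one of the Hermitian matrices
$$\tfrac12(Z+Z^\top)-\mu_*I,\qquad\tfrac1{2i}(Z-Z^\top),\qquad\Pi.$$
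Evaluate $W^F$ and $W^B$ at $s_*$. Lemma 4 and the definition of $\mu_*$ give $\operatorname{tr}(FW^FDW^F)\to0$. For small fixed real $t$, it follows that
$$\operatorname{tr}F\big((W^F)^{-1}-tD\big)^{-1}=\operatorname{tr}FW^F+\mathcal O(t^2)+o(1).$$
Apply Lemma 2 with $E=\operatorname{diag}(tD,0)$ and $W=\operatorname{diag}(((W^F)^{-1}-tD)^{-1},W^B)$. By (14),
$$\lambda_{\max}(E+\mathbb X)\le s_*+\mathcal O(t^2)+o_P(1).$$

Let $u$ be any unit vector in the complexification of $\mathcal V$. Testing against $2^{-1/2}(u,X^\top u/\|X^\top u\|)$ gives
$$\tfrac t2\,u^*Du\le\mathcal O(t^2)+o_P(1),$$
uniformly in $u$. Use both signs of $t$ and then let $t\to0$. The compression of each $D$ is $o_P(1)$, as required. ∎

### A.4. The proof of Theorem 1

Suppose that no $\eta$ works. Then there is a sequence of counterexamples with $d/T\to0$. Their spectral densities are uniformly bounded and uniformly Lipschitz, so a subsequence is stable. By Lemma 1, their phantom poles converge to $\mu_*$.

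Put $\ell=\lceil\log N/(2\log(1/\rho))\rceil$, which tends to infinity. In a counterexample $d$ exceeds the stated count, so $\ell=o(T)$. By (5),
$$M:=\sqrt{N/q}\,\widehat{\mathcal H}_T=X+\Lambda+o_P(1),$$
where $\Lambda$ is supported on the first $\ell$ block rows. Indeed, the other rows of the signal have norm $O_P(\sqrt{N/q}\,\rho^\ell)=O_P(q^{-1/2})$. By Lemma 6,
$$\sigma_d(M)\ge\sigma_{d+m\ell}(X)-o_P(1)=s_*-o_P(1).$$

Let $\mathcal V$ consist of the vectors in the range of $U$ whose first $\ell$ blocks vanish. Its codimension in that range is at most $m\ell$. On $\mathcal V$ we have $X^\top=M^\top+o_P(1)$, so part 2 of Lemma 6 applies. Hence $U^\top ZU-\mu_*I$ is within $o_P(1)$ of a matrix of rank at most $2m\ell$.

Next, (12) gives
$$\sigma_d(M)^2\,\Pi UU^\top\Pi\preceq\Pi MM^\top\Pi=(\operatorname{tr}B)\,\Pi F\Pi+o_P(1).$$
Since $\operatorname{tr}B\le w_*\tilde\beta(w_*)+o_P(1)$, we obtain
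$$\|\Pi U\|^2\le\Phi_{\max}/\alpha(w_*)+o_P(1),$$
and the constant on the right is less than one. The first factor in (4) is thus bounded and differs from $I$ by rank at most $m$. With $k=2m\ell+m$, the matrix $Y=U_-^\dagger U_+-\mu_*I$ satisfies $\|Y\|=O_P(1)$ and $\sigma_{k+1}(Y)=o_P(1)$.

Suppose that $j\ge(1+\epsilon/2)k$ eigenvalues of $Y$ have modulus above $\epsilon/2$. Weyl's product inequality gives
$$\epsilon/2\le\|Y\|^{k/j}\sigma_{k+1}(Y)^{1-k/j}=o_P(1).$$
This event has vanishing probability. Since $k\sim m\log N/\log(1/\rho)$, we have a contradiction. ∎

### A.5. The proof of Theorem 2

Again put $M=\sqrt{N/q}\,\widehat{\mathcal H}_T$.

#### A.5.1. The case $c=0$

Observability and controllability keep $\sigma_n(\Gamma\mathcal K)$ bounded below, and $\widehat{\mathcal H}_T=\Gamma\mathcal K+o_P(1)$. So the first $n$ columns of $U$ span a subspace within $o_P(1)$ of $\operatorname{ran}\Gamma$.

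Let $\mathcal V=\operatorname{ran}U\cap(\operatorname{ran}\Gamma)^\perp$. With high probability it has dimension $d-n$, and $\operatorname{ran}U$ is within $o_P(1)$ of $\operatorname{ran}\Gamma\oplus\mathcal V$. On $\mathcal V$ we have $M^\top=X^\top$, and $\sigma_d(M)\ge\sigma_{d+n}(X)$. Thus Lemma 6 applies.

Finally, $Z\Gamma=\Gamma A+o(1)$ and $\Pi\Gamma=o(1)$. In an adapted orthonormal basis, (4) is therefore block upper triangular up to $o_P(1)$. One diagonal block is similar to $A$ and the other is $\mu_*I$.

#### A.5.2. The singular values for $c>0$

Let $\mathbb H$ be the symmetric dilation of $c^{-1/2}\Gamma\mathcal K$. Then $\mathbb H=VJV^\top$, where $V=\operatorname{diag}(\Gamma,\mathcal K^\top)$ and $J$ is a fixed $2n\times2n$ matrix. The dilation of $M$ is $\mathbb X+\mathbb H+o_P(1)$.

After padding with zeros, the columns of $V$ converge in $\ell^2\oplus\ell^2$. We keep the letters $V$ and $\mathbb H$ for the limits. Also $F\to\mathbf F$ and $\Sigma\to\boldsymbol\Sigma$ strongly, since the $(i,j)$ blocks of $\Sigma$ and $\boldsymbol\Sigma$ differ by $\mathcal O(\rho^{2T-i-j})$.

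Let $\mathbf W(s)$ be the inverse of the block diagonal part of $\boldsymbol\Theta(s)$. Lemmas 4 and 5 give, in probability,
$$V^\top R(s)V\to V^\top\mathbf W(s)V,\qquad V^\top R(s)^2V\to-V^\top\mathbf W'(s)V. \tag{17}$$
The second limit follows from the first because $R(s)$ is convex in $s$.

The number of eigenvalues of $\mathbb X+\mathbb H$ above $s$ equals the number of eigenvalues of $R(s)^{1/2}\mathbb HR(s)^{1/2}$ above $1$. The nonzero eigenvalues of the latter matrix are those of $JV^\top R(s)V$. By (17), the eigenvalues of this matrix tend to $\pm\sigma_j(\mathbf H_s)$. Together with Lemma 6, this proves
$$\sigma_j(M)\to s_j\quad(j\le r),\qquad\sigma_j(M)\to s_*\quad(r<j\le d).$$

Let $\psi_j=(u_j,v_j)$ be the singular pairs of $M$, so that $\|\psi_j\|^2=2$. Pass to a subsequence along which the countably many limits used below hold almost surely, and fix a sample point. Along a further subsequence, $V^\top\psi_j$ converges, so $\mathbb H\psi_j$ converges in norm to some $z_j$. It suffices to identify the limiting spectrum along each such subsequence.

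#### A.5.3. The surviving modes

For $j\le r$, the eigenvalue equation gives $\psi_j=R(s_j)\mathbb H\psi_j+o(1)$. Put $\chi_j=\mathbf W(s_j)z_j$. By (17), $z_j=\mathbb H\chi_j$, that is, $\boldsymbol\Theta(s_j)\chi_j=0$. If $s_i=s_j$, then
$$2\delta_{ij}=\lim\psi_i^\top\psi_j=-z_i^\top\mathbf W'(s_j)z_j=\chi_i^\top\boldsymbol\Theta'(s_j)\chi_j.$$
So the $\chi_j=(a_j,b_j)$ are an admissible choice in (9).

For $i,j\le r$ and bounded deterministic $D$, put $\mathbb D=\operatorname{diag}(D,0)$ and $Y=R(s_i)\mathbb DR(s_j)$. The matrix $\mathcal E(Y)$ is a combination of two deterministic matrices with bounded coefficients. Lemma 5 therefore gives
$$Y\approx W(s_i)\big(\mathbb D+\mathcal E(Y)\big)W(s_j). \tag{18}$$
Put $x=\operatorname{tr}FY^{11}$, $x'=\operatorname{tr}BY^{22}$, and
$$t(D)=\operatorname{tr}FW^F(s_i)DW^F(s_j),\qquad t'=\operatorname{tr}BW^B(s_i)BW^B(s_j).$$
Taking traces in (18) yields
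$$x'=t'x+o_P(1),\qquad(1-t(F)t')\,x=t(D)+o_P(1).$$
For $D=I$, $x$ is bounded and $t(I)$ has a positive limit. Hence $|1-t(F)t'|$ is bounded below.

For $D=Z-\mu(\alpha_{s_i},\alpha_{s_j})I$ and for $D=\Pi$, we have $t(D)\to0$, so $\mathcal E(Y)\to0$. Now (18) gives
$$u_i^\top Zu_j\to\mathsf A_{ij},\qquad u_i^\top\Pi u_j\to0.$$

#### A.5.4. The lost modes

Let $r<i\le d$ and $s>s_*$. Then
$$(sI-\mathbb X)\psi_i=(s-s_*)\psi_i+\mathbb H\psi_i+o(1). \tag{19}$$
Since $(s-s_*)\|R(s)\|\le1+o(1)$, we get $\|R(s)\mathbb H\psi_i\|^2\le8+o(1)$. By (17),
$$z_i^\top\mathbf W(s)\boldsymbol\Theta'(s)\mathbf W(s)z_i\le8.$$
As $s\downarrow s_*$, the derivatives of $\alpha_s$ and $\beta_s$ tend to infinity, because $h'(w_*)=0$. So the bottom of the spectrum of $\boldsymbol\Theta'(s)$ tends to infinity, while $\mathbf W(s)\succeq I/s$. Therefore $z_i=0$.

It follows that $X^\top u_i=s_*v_i+o(1)$. By Lemma 6, the compressions of $Z-\mu_*I$ and $\Pi$ to $\operatorname{span}(u_{r+1},\dots,u_d)$ tend to zero.

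It remains to treat $u_i^\top Zu_j$ for $j\le r<i$. Put $b=\operatorname{diag}(Z,0)R(s_j)\mathbb H\psi_j$, so that $u_i^\top Zu_j=\psi_i^\top b+o(1)$. By (19) and the Cauchy–Schwarz inequality,
$$(\psi_i^\top b)^2\le\big(2(s-s_*)+o(1)\big)\,b^\top R(s)b.$$

Expand $b^\top R(s)b$ by (15) with $(t_1,t_2,t_3)=(s_j,s,s_j)$, and then expand $R_{23}$ as in (18). All resulting factors $W$ are bounded as $s\downarrow s_*$. The arguments of $\mathcal E(R_{12})$, $\mathcal E(R_{23})$ and $\mathcal E(R_{13})$ contain $R(s)\succ0$ exactly once. These three matrices therefore have norm $\mathcal O(\operatorname{tr}R(s))$, which is asymptotically $\mathcal O(\|W(s)\|)$. Thus $\limsup b^\top R(s)b$ stays bounded as $s\downarrow s_*$, and $u_i^\top Zu_j\to0$.

Consequently, (4) is asymptotically block upper triangular, with diagonal blocks $\mathsf A$ and $\mu_*I$. ∎

### A.6. The proof of Theorem 3

#### A.6.1. Preliminary bounds

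The symbol of $L^{-1}$ is the stable function $\mathcal S^{-1/2}(I-zC(I-zA_C)^{-1}K)$. Hence $\|F^{-1}\|=\mathcal O(1)$ and $\operatorname{Tr}F^{-1}/T\to m\langle\Phi^{-1}\rangle$. Up to reversal, $\Sigma$ is $F$ plus a positive semidefinite matrix of rank at most $n$. Also $\Sigma^{1/2}B\Sigma^{1/2}=I+o_P(1)$. Therefore, in probability,
$$\|B\|=O_P(1),\qquad\operatorname{Tr}B/T\to m\langle\Phi^{-1}\rangle,\qquad\mathcal G^\circ:=\mathcal K^\circ\mathcal K^{\circ\top}\to\mathcal G.$$

In this proof we rescale differently. Put
$$\iota=\sqrt{N/T^3},\qquad X=T^{-3/2}LGB^{1/2},\qquad M=\iota\widehat{\mathcal H}_T=\iota\Gamma\mathcal K^\circ+X.$$
Write $\Gamma=\sqrt T\,el^\top+\Gamma_0$, where $e=T^{-1/2}(g,\dots,g)$ and the $k$-th block of $\Gamma_0$ is $\mathcal O(\rho^k)$. Let $(\nabla u)_k=u_{k+1}-u_k$.

We have $\|L\|_{\rm F}=\mathcal O(T)$, $\|\Gamma_0^\top L\|_{\rm F}=\mathcal O(1)$ and $\|\nabla L\|=\mathcal O(1)$. By (12) and $\|G\|=O_P(\sqrt T)$,
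$$X,\ T\nabla X=O_P(1),\qquad X\mathcal K^{\circ\top}=O_P(T^{-1/2}),\qquad\Gamma_0^\top X=O_P(T^{-1}). \tag{20}$$
The first block row of $X$ is also $O_P(T^{-1})$.

#### A.6.2. The limiting singular vectors

Assume the hypotheses of part 1, so that $\iota\to0$. Let $v_0$ be the unit vector along $\mathcal K^{\circ\top}l$, and let $\vartheta=\iota\sqrt T\|\mathcal K^{\circ\top}l\|$. Then $\vartheta^2/\gamma\to\tau$. By (20),
$$M=M_0+o_P(1),\qquad M_0=\vartheta ev_0^\top+X(I-v_0v_0^\top).$$
By (12),
$$M_0M_0^\top=\vartheta^2ee^\top+m\langle\Phi^{-1}\rangle F/T^2+o_P(1).$$

Identify $u\in\mathbb R^q$ isometrically with the function equal to $\sqrt Tu_k$ on $[k/T,(k+1)/T)$. The blocks of $F$ are
$$F_{ij}=\min(i,j)\,(l^\top K\mathcal SK^\top l)\,gg^\top+\mathcal O(1).$$
So $M_0M_0^\top$ is within $o_P(1)$ of the integral operator with kernel $(\vartheta^2+\gamma\min(t,t'))gg^\top$.

Differentiating its eigenvalue equation twice gives
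$$-\varphi''=\omega^2\varphi,\qquad\varphi'(1)=0,\qquad\varphi(0)=(\vartheta^2/\gamma)\varphi'(0),$$
with eigenvalue $\gamma/\omega^2$. The gaps between the first $d+1$ eigenvalues, and between their square roots, are bounded below uniformly in $\vartheta$. Let $(\hat s_j,u_j,v_j)$ be the singular triples of $M$. The Davis–Kahan and Wedin theorems show that, with suitable signs,
$$\hat s_j^{-1}=O_P(1),\qquad u_j\to\varphi_jg\ \text{ in }L^2\text{, in probability}\qquad(j\le d).$$

#### A.6.3. The boundary term

Put $p_j=\iota\mathcal K^\circ v_j/\hat s_j=O_P(\iota)$. Then
$$u_j=f_j+\Gamma_0p_j,\qquad f_j=\sqrt T(l^\top p_j)e+Xv_j/\hat s_j.$$
Thus $f_j\to\varphi_jg$ in $L^2$, and $T\nabla f_j=O_P(1)$ by (20). The piecewise linear interpolant of $\sqrt Tf_j$ is therefore bounded in $H^1[0,1]$ in probability. It converges to $\varphi_jg$ uniformly and weakly in $H^1$. Evaluating at zero gives $\sqrt T\,l^\top p_j\to\varphi_j(0)$.

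Substituting $v_j=M^\top u_j/\hat s_j$ into the definition of $p_j$ gives
$$p_j=\frac{\iota^2}{\hat s_j^2}\,\mathcal G^\circ\big(\sqrt T(e^\top u_j)\,l+\Gamma_0^\top u_j\big)+\frac{\iota}{\hat s_j^2}\,\mathcal K^\circ X^\top u_j.$$
Since $\Gamma_0^\top\Gamma=\mathcal O(1)$, (20) gives $\Gamma_0^\top u_j=O_P(\|p_j\|+T^{-1})$. So $p_j$ is a multiple of $\mathcal G^\circ l$, up to an error $O_P(\iota^2\|p_j\|+\iota T^{-1/2})$. Applying $l^\top$ determines the multiple, and we obtain
$$\sqrt T\,p_j\to\varphi_j(0)\,\xi.$$
It follows that $\sqrt T(u_i)_k$ is $O_P(1)$ uniformly in $k$, and tends to $\varphi_i(0)CA^k\xi$ for fixed $k$.

Now
$$T\sum_{k=0}^{T-2}(u_i)_k^\top(\nabla u_j)_k=T\sum_{k=0}^{T-2}(u_i)_k^\top(\nabla f_j)_k+\sum_{k=0}^{T-2}\sqrt T(u_i)_k^\top CA^k(A-I)\sqrt Tp_j.$$
The first sum pairs a strongly convergent sequence with a weakly convergent one, and tends to $\int\varphi_i\varphi_j'$. The second tends to $\Delta\varphi_i(0)\varphi_j(0)$ by dominated convergence, because $CA^k(A-I)=\mathcal O(\rho^k)$. Since $U_-^\top U_-=I+O_P(1/T)$,
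$$T(U_-^\dagger U_+-I)=(U_-^\top U_-)^{-1}\,TU_-^\top\nabla U\to\mathsf D.$$
This proves part 1.

#### A.6.4. Instability

For $\tau=0$, take $\varphi_j=\sqrt2\sin(\omega_jt)$ with $\omega_j=(j-\frac12)\pi$. Integration gives (11). Put $a=(\varphi_j(1))_j$, $b=(\varphi_j'(0))_j$ and $\Omega=\operatorname{diag}(\omega_j^2)$. Integration by parts gives
$$\mathsf D+\mathsf D^\top=aa^\top,\qquad\mathsf D\Omega-\Omega\mathsf D=aa^\top\Omega-bb^\top.$$

The first identity shows that every eigenvalue $\zeta$ has $\operatorname{Re}\zeta\ge0$. Suppose that $\operatorname{Re}\zeta=0$. By the same identity, the conditions $\mathsf Dx=\zeta x$ and $x^*\mathsf D=\zeta x^*$ are equivalent, and they imply $a^\top x=0$.

For such $x$, the second identity gives $|b^\top x|^2=0$, and then $x^*\Omega\mathsf D=\zeta x^*\Omega$. Hence the eigenspace is invariant under $\Omega$. Since $\Omega$ has distinct diagonal entries, the eigenspace contains a coordinate vector. This contradicts $a^\top x=0$, because every entry of $a$ is $\pm\sqrt2$. Part 2 follows.

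#### A.6.5. Consistency

If $\iota\to\infty$, then $\widehat{\mathcal H}_T-\Gamma\mathcal K^\circ=X/\iota=o_P(1)$. Also $\sigma_n(\Gamma\mathcal K^\circ)$ is bounded below with high probability. Thus $U=U_0+o_P(1)$ for an orthonormal basis $U_0$ of $\operatorname{ran}\Gamma$.

Observability and boundedness of $A^k$ give $\|CA^{T-1}x\|=\mathcal O(\|\Gamma_-x\|)$, so $\sigma_n(U_{0,-})$ is bounded below. Hence $U_-^\dagger U_+$ is within $o_P(1)$ of the bounded matrix $U_{0,-}^\dagger U_{0,+}$, which is similar to $A$. Its characteristic polynomial therefore converges to that of $A$. ∎
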